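# Beyond Worms: A Polynomial-Time Vectorization that Controls the Generalized Rank Invariant on All Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized rank invariant of a multiparameter persistence module is stable and sees more than the rank invariant. It is indexed by all intervals, however, and even a finite grid has exponentially many. The vectorization GRIL therefore reads it on a fixed family of intervals, called worms. We show that one can compete with all intervals at once.

Given a list of $d$-parameter modules of presentation size at most $n$ over a finite field, we construct in deterministic polynomial time a vectorization that is $1$-Lipschitz for the interleaving distance. If two modules of the list have vectors at distance $\Delta$, then on **every** interval their generalized ranks agree up to a factor $1+\eta$ and a thickening by $O(\Delta\log n/\eta)$, for all $0<\eta\le1$. In particular, their $k$-th landscapes of any shape differ by at most $12k\Delta\log n$.

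We prove three lower bounds, all for $d=2$. Coordinates other than generalized rank landscapes are needed unless P = NP. A vectorization chosen independently of the data needs $2^{n^{\Omega(1)}}$ coordinates. Finally, if low-noise learning parity with noise is subexponentially hard, the factor $\log n$ is optimal up to $O(\log\log n)$.

## 1 Introduction

Persistent homology enters a machine learning model through a vectorization, which should be stable, efficiently computable and discriminating. With one parameter, the persistence landscape (Bubenik, 2015) is a standard choice. With several parameters there is no barcode to vectorize (Carlsson & Zomorodian, 2009). Many constructions are then functions of the rank invariant (Vipond, 2020; Fang et al., 2026; Majhi et al., 2026), as is the matching distance (Kerber et al., 2019). The interleaving distance $d_I$ loses no information, but it is NP-hard to compute (Bjerkevik et al., 2020).

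The generalized rank invariant (Kim & Mémoli, 2021) lies in between. It assigns a rank to every interval of $\mathbb R^d$. Using the algorithm of Dey et al. (2022), Xin et al. (2023) turned it into a vectorization, GRIL, which Mukherjee et al. (2024) made trainable. Its stability rests on the inequalities
$$d_{\mathcal L}\le d_{\mathcal E}\le d_I,$$
where $d_{\mathcal L}$ compares generalized ranks over worms and the erosion distance $d_{\mathcal E}$ compares them over all intervals. Nothing here bounds what the restriction to worms loses. Storing the whole invariant as a generalized persistence diagram can take super-polynomial space (Kim et al., 2025), and Carrière et al. (2025) select a small set of intervals by gradient descent.

This leaves a basic question: *can a stable, efficiently computable vectorization be guaranteed to detect what the generalized rank invariant detects, on whichever interval that happens?* We answer it as follows.

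- We introduce *pairing landscapes*, which replace the interval in GRIL by a pair of modules. They are $1$-Lipschitz, differentiable almost everywhere and computable in polynomial time.
- We give a polynomial-time algorithm that either finds a pairing landscape separating two modules, or certifies that no interval separates them much better (Theorem 4.1). This yields our main result, the vectorization of the abstract (Theorem 4.2). For the first $K$ landscapes, the loss can be removed entirely in time $n^{O(K)}$ (Theorem 4.4).
- We show that such a vectorization must go beyond intervals (Proposition 5.1), must depend on the data (Theorem 5.2), and must lose a nearly logarithmic factor (Theorem 5.3). The first statement assumes P ≠ NP and the last a cryptographic hypothesis. When ranks are compared up to a factor $\mu\ge\log n$, our thickening factor $O(\log n/\log\mu)$ matches the last bound up to a constant.

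To our knowledge, no polynomial-time stable quantity was known to control all generalized ranks with polylogarithmic loss. The closest structural result is the pruning theorem of Bjerkevik (2023), whose loss is linear in the pointwise dimension.

Our algorithm uses the shrunk subspaces of Ivanyos et al. (2018). Fersztand & Jendrysiak (2026) use such subspaces to compute Harder–Narasimhan filtrations of a single module, while we apply them to the morphisms between two modules. The analysis is a growth argument in the tradition of Eakin & Sathaye (1976) and Awerbuch (1985). Placing a tractable quantity between two intractable ones follows the example of the theta function (Lovász, 1979).

## 2 Background

Fix a finite field $\mathbb F$. Logarithms are in base $2$, $\sup\emptyset=0$, and $\mathbb R^d$ carries the product order.

**Definition 2.1 (Persistence module).** A *module* is a finitely presented functor $M$ from $\mathbb R^d$ to $\mathbb F$-vector spaces. As an input, it is given by a presentation with rational grades. Its *size* is the number of generators and relations, and $n\ge2$ denotes a bound on the size.

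A morphism is determined by the images of the generators, subject to linear constraints. Hence morphism spaces and their compositions are computable in polynomial time, and $\dim\operatorname{Hom}(M,N)\le n^2$.

Write $M(\delta)_u=M_{u+(\delta,\dots,\delta)}$. For $\alpha\le\beta$, the structure maps form a *transition* $M(\alpha)\to M(\beta)$. We denote all transitions by $\tau$. They commute with morphisms.

**Definition 2.2 (Interleaving distance; Lesnick, 2015).** An *$\varepsilon$-interleaving* is a pair of morphisms $M\to N(\varepsilon)$ and $N\to M(\varepsilon)$ whose two composites are transitions. The infimum of such $\varepsilon$ is $d_I(M,N)$.

A nonempty set $I\subseteq\mathbb R^d$ is *connected* if any two of its points are joined by a finite sequence of successively comparable points of $I$. It is an *interval* if it is also order-convex. Let $I^{+\varepsilon}=I+[-\varepsilon,\varepsilon]^d$, which is again connected.

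**Definition 2.3 (Generalized rank; Kim & Mémoli, 2021).** For connected $I$,
$$\mathsf{rk}^M(I)=\operatorname{rank}\big[\varprojlim M|_I\to\varinjlim M|_I\big].$$

This map factors through the corresponding map of any connected subset of $I$. So the rank does not increase as $I$ grows, and it is at most $n$.

**Definition 2.4 (Shape).** A *shape* is a family $\mathcal I=(I_\delta)_{\delta\ge0}$ of intervals with $I_\delta^{+\varepsilon}\subseteq I_{\delta+\varepsilon}$. Its $k$-th *landscape* is
$$\lambda^M(\mathcal I,k)=\sup\{\delta\ge0:\mathsf{rk}^M(I_\delta)\ge k\}.$$

The $\ell$-worms with a fixed center form a shape, and its landscapes are coordinates of GRIL. Cubes give the landscapes of Vipond (2020).

**Definition 2.5 (Stretch and slack).** A nonnegative function $D$ of two modules is *stable* if $D\le d_I$. It *controls the generalized rank with stretch $\sigma\ge1$ and slack $\mu\ge1$* if
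$$\mathsf{rk}^M\big(I^{+\sigma D(M,N)}\big)\le\mu\cdot\mathsf{rk}^N(I)$$
for every interval $I$ and all $M,N$ with $d_I(M,N)<\infty$.

Pairs with $d_I=\infty$ are already told apart by their dimensions at large grades.

We use one external algorithm.

**Theorem 2.6 (Ivanyos et al., 2018, Theorem 1.5 and Corollary 1.7).** *Given a basis of a space $\mathcal B$ of linear maps $V\to V'$ over $\mathbb F$, one can compute in deterministic polynomial time a subspace $Z\subseteq V$ maximizing $\dim Z-\dim\sum_{\beta\in\mathcal B}\beta Z$.*

It is stated there for square matrices. Padding with zeros gives the general case.

**Overview.** An $\varepsilon$-interleaving factors $M(-\varepsilon)\to M(\varepsilon)$ through $N$. We do not look for such a factorization. We take a longer transition of $M$ and compute a space $U$ of morphisms out of $N$ that is large compared with the span of its composites with morphisms into $N$. If the transition lies in that span, all rank inequalities follow at once. Otherwise we obtain a chain of nonzero quotient spaces of dimension at most $n^2$. This chain cannot grow by a factor $\mu$ at more than $\log_\mu n^2$ steps, and a step of slow growth gives a separating landscape.

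## 3 Pairing Landscapes

We need only one property of the generalized rank: it is the dimension of a linear functor.

**Definition 3.1.** A *linear functor* is a functor $F$ from modules to finite-dimensional vector spaces that is $\mathbb F$-linear on morphism spaces.

For connected $I$, let $F_I(M)$ be the image of $\varprojlim M|_I\to\varinjlim M|_I$. This is a linear functor with $\dim F_I(M)=\mathsf{rk}^M(I)$.

**Proposition 3.2.** $\mathsf{rk}^M(I^{+\delta})\le\operatorname{rank}F_I\big(M(-\delta)\xrightarrow{\tau}M(\delta)\big)$.

*Proof.* Both translates $I\pm(\delta,\dots,\delta)$ lie in $I^{+\delta}$. So the limit-to-colimit map of $I^{+\delta}$ factors through $\varprojlim M(-\delta)|_I\to\varinjlim M(\delta)|_I$. This map has the same image as $F_I(\tau)$. ∎

Let $\mathbb F_I$ be the constant functor on $I$. The limit of $M|_I$ is $\operatorname{Hom}(\mathbb F_I,M|_I)$, and the dual of its colimit is $\operatorname{Hom}(M|_I,\mathbb F_I)$. Thus $\mathsf{rk}^M(I)$ is the rank of the composition pairing of these two spaces. We allow other objects in place of $\mathbb F_I$.

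**Definition 3.3 (Pairing landscape).** A *pairing* $P=(A,B,\omega)$ consists of two modules and a linear functional $\omega$ on $\operatorname{Hom}(A,B)$. For a module $X$ and $\delta\ge0$, let $\mathsf{rk}^X_P(\delta)$ be the rank of the bilinear form
$$\operatorname{Hom}(A,X(-\delta))\times\operatorname{Hom}(X(\delta),B)\to\mathbb F,\qquad(h,g)\mapsto\omega(g\,\tau\,h).$$
Set $\lambda^X(P,k)=\sup\{\delta\ge0:\mathsf{rk}^X_P(\delta)\ge k\}$.

This number is finite, because $\operatorname{Hom}(A,X(-\delta))=0$ for large $\delta$.

### 3.1 Stability of pairing landscapes

**Proposition 3.4 (Stability).** *The function $\mathsf{rk}^X_P$ is non-increasing, and $|\lambda^X(P,k)-\lambda^Y(P,k)|\le d_I(X,Y)$.*

*Proof.* An $\varepsilon$-interleaving factors the transition of $X$ as
$$X(-\delta-\varepsilon)\xrightarrow{\phi}Y(-\delta)\xrightarrow{\tau}Y(\delta)\xrightarrow{\psi}X(\delta+\varepsilon).$$
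Then $\omega(g\tau h)=\omega\big((g\psi)\tau(\phi h)\big)$, so $\mathsf{rk}^X_P(\delta+\varepsilon)\le\mathsf{rk}^Y_P(\delta)$. Taking $Y=X$ gives monotonicity. The inequality and its symmetric version give the bound. ∎

### 3.2 Evaluation and differentiability

**Proposition 3.5.** *The value $\lambda^X(P,k)$ is computable in polynomial time.*

*Proof.* Call $\delta$ critical if it is the absolute difference between a grade coordinate of $X$ and one of $A$ or $B$. Between consecutive critical values, transitions induce isomorphisms on both morphism spaces of Definition 3.3, so $\mathsf{rk}_P^X$ is constant. It suffices to compute the rank at $0$, at the critical values, and once in each gap. ∎

For filtration functions on a finite simplicial complex, $d_I(M^f,M^{f'})\le\|f-f'\|_\infty$. As in Xin et al. (2023), Rademacher's theorem gives the following.

**Corollary 3.6.** *The map $f\mapsto\lambda^{M^f}(P,k)$ is $1$-Lipschitz and differentiable almost everywhere.*

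## 4 Algorithm

Let $M,N$ have size at most $n$. Let $\varepsilon\ge0$ and $\mu=b/a>1$ be rational, and let $c$ be the least integer with $\mu^c>n^2$. Put
$$M^{[j]}=M\big((2j-1)\varepsilon\big)\qquad(0\le j\le c),$$
$$H=\operatorname{Hom}(M^{[0]},N),\qquad G=\operatorname{Hom}(N,M^{[c]}),\qquad E=\operatorname{Hom}(M^{[0]},M^{[c]}).$$
For a subspace $U\subseteq G$, let $UH\subseteq E$ be the span of all composites. Let $G_j\subseteq G$ and $E_j\subseteq E$ consist of the morphisms that factor through the transition $M^{[j]}\to M^{[c]}$. Note that $G_jH\subseteq E_j$.

> **Algorithm 1** SeparateOrCertify
>
> **Input:** $M,N,\varepsilon,\mu$.
>
> **Output:** a pairing with a rank, or "certified".
>
> 1. Compute a subspace $U\subseteq G$ maximizing $\mu\dim U-\dim UH$. Set $J=UH$.
> 2. **If** the transition $\tau\in E$ lies in $J$, **return** "certified".
> 3. Set $x_j=\dim(E_j+J)/J$. Choose $j\in\{1,\dots,c\}$ with $x_j<\mu x_{j-1}$.
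> 4. Choose a basis $\omega_1,\dots,\omega_e$ of the functionals on $E$ that vanish on $J$.
> 5. Set $A=(M^{[0]})^{\oplus e}$, $B=M^{[j]}$ and $\omega(f_1,\dots,f_e)=\sum_i\omega_i(\tau f_i)$.
> 6. **Return** $P=(A,B,\omega)$ and $k=x_{j-1}$.

**Theorem 4.1.** *Algorithm 1 is well defined and has the following properties.*

*(a) If it returns $(P,k)$, then $\lambda^M(P,k)\ge\varepsilon$ and $\lambda^N(P,k)=0$.*

*(b) If it returns "certified", then every linear functor $F$ satisfies*
$$\operatorname{rank}F\big(M(-2c\varepsilon)\xrightarrow{\tau}M(2c\varepsilon)\big)\le\mu\dim F(N).$$
*In particular, $\mathsf{rk}^M(I^{+2c\varepsilon})\le\mu\cdot\mathsf{rk}^N(I)$ for every interval $I$.*

*Proof.* Part (a) compares $U$ with larger subspaces, and part (b) compares it with smaller ones.

(a) Suppose $\tau\notin J$. Since $\tau\in E_0$, we have $x_0\ge1$. Also $x_c\le\dim E\le n^2<\mu^c$. So the index $j$ of step 3 exists.

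Let $y=\dim(G_j+U)/U$. Comparing $U$ with $U+G_j$ gives
$$\mu y\le\dim(J+G_jH)-\dim J\le x_j<\mu k,$$
so $y<k$.

Consider the bilinear form of $N$ at $\delta=0$. If $g:N\to M^{[j]}$ satisfies $\tau g\in U$, then $\tau gH\subseteq J$, so $g$ pairs to zero with everything. These $g$ form a subspace of codimension $y$. Hence $\mathsf{rk}^N_P(0)\le y<k$, and $\lambda^N(P,k)=0$.

Now consider the form of $M$ at $\delta=\varepsilon$, where $M(-\varepsilon)=M^{[0]}$ and $M(\varepsilon)=M^{[1]}$. The $i$-th projection $A\to M^{[0]}$ pairs with $g:M^{[1]}\to M^{[j]}$ to give $\omega_i(\tau g\tau)$. By naturality, $g\tau=\tau\,g(-2\varepsilon)$, and $g(-2\varepsilon)$ ranges over all morphisms $M^{[0]}\to M^{[j-1]}$. So $\tau g\tau$ ranges over $E_{j-1}$. The $\omega_i$ are coordinates on $E/J$, and therefore $\mathsf{rk}^M_P(\varepsilon)\ge x_{j-1}=k$.

(b) Suppose $\tau\in J$. Choose a basis $\xi_1,\dots,\xi_m$ of the dual space $F(M^{[c]})^*$. For $0\le i\le m$, define
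$$S_i=\sum_{l\le i}\xi_l\circ F(U)\subseteq F(N)^*,\qquad Q_i=\sum_{l\le i}\xi_l\circ F(J)\subseteq F(M^{[0]})^*.$$
Since $J=UH$, we have $S_i\circ F(H)\subseteq Q_i$.

Let $U_i$ be the kernel of the surjection $U\to S_i/S_{i-1}$ given by $g\mapsto\xi_iF(g)$. The analogous surjection $J\to Q_i/Q_{i-1}$ vanishes on $U_iH$, because $S_{i-1}\circ F(H)\subseteq Q_{i-1}$. Comparing $U$ with $U_i$ gives
$$\dim Q_i/Q_{i-1}\le\dim UH-\dim U_iH\le\mu(\dim U-\dim U_i)=\mu\dim S_i/S_{i-1}.$$
Summing over $i$ yields $\dim Q_m\le\mu\dim S_m\le\mu\dim F(N)$.

Since $\tau\in J$, the space $Q_m$ contains $\xi F(\tau)$ for every functional $\xi$. So $\operatorname{rank}F(\tau)\le\dim Q_m$. The transition $M(-2c\varepsilon)\to M(2c\varepsilon)$ factors through $\tau:M^{[0]}\to M^{[c]}$, which proves the first claim. The second follows from Proposition 3.2. ∎

**Time complexity.** Only step 1 goes beyond Gaussian elimination. Each $h\in H$ acts as a linear map $G\to E$. Let $\mathcal B$ be the space of block matrices $G^b\to E^a$ whose blocks are such maps.

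For a subspace $Z\subseteq G^b$, let $U$ be the sum of its $b$ coordinate projections. Then $Z\subseteq U^b$ and $\mathcal BZ=\mathcal B(U^b)=(UH)^a$. So the subspace returned by Theorem 2.6 has the form $U^b$, where $U$ maximizes $b\dim U-a\dim UH$. Since $c=O(b\log n)$, the algorithm runs in deterministic time polynomial in $b$ and the input length.

### 4.1 The vectorization

**Theorem 4.2 (Main theorem).** *Given a list of $T$ modules of size at most $n$, one can construct in deterministic polynomial time a vectorization $\Lambda$ with at most $T^2$ coordinates, each a pairing landscape. It can be evaluated on any module in polynomial time, and*
$$\|\Lambda(X)-\Lambda(Y)\|_\infty\le d_I(X,Y)\quad\text{for all modules }X,Y.$$
*Let $M,N$ be modules of the list with $d_I(M,N)<\infty$, and put $\Delta=\|\Lambda(M)-\Lambda(N)\|_\infty$.*

1. *Let $\mu=1+1/K$ for an integer $K\ge1$, or let $\mu\in\{2,\dots,n\}$. Then for every interval $I$,*
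$$\mathsf{rk}^M\big(I^{+\sigma\Delta}\big)\le\mu\cdot\mathsf{rk}^N(I),\qquad\text{where }\sigma=\frac{12\log n}{\log\mu}.$$
2. *For every shape $\mathcal I$ and every $k\ge1$,*
$$|\lambda^M(\mathcal I,k)-\lambda^N(\mathcal I,k)|\le12k\Delta\log n,$$
$$\lambda^M(\mathcal I,2k-1)\le\lambda^N(\mathcal I,k)+12\Delta\log n.$$

*Proof.* After a common translation and rescaling, all grades lie in $\{0,\dots,R\}^d$, with $\log R$ polynomial in the input length.

We may assume $K\le n$. Indeed, ranks are integers bounded by $n$, so an inequality with slack $1+1/n$ already holds with slack $1$. This leaves fewer than $2n$ values of $\mu$. Each is at most $n$, so $c\le3\log n/\log\mu$.

For each $\mu$, let $\varepsilon_0$ be the largest power of two with $2c\varepsilon_0<1$. For each ordered pair in the list, run Algorithm 1 at $\varepsilon=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots$, up to the first value exceeding $R$. Among all landscapes returned for that pair, over all $\mu$, keep one with the largest $\varepsilon$, if any was returned. These are the coordinates of $\Lambda$. Propositions 3.4 and 3.5 give stability and the evaluation time.

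(1) Since $d_I(M,N)<\infty$, the two modules have the same dimension at $(R,\dots,R)$. They are constant above this point and vanish outside the nonnegative orthant. So any isomorphism between these two spaces gives an $R$-interleaving. By Theorem 4.1(a) and stability, the run with $\varepsilon>R$ returns "certified".

Let $\varepsilon$ be the least certified scale for the given $\mu$. If $\varepsilon>\varepsilon_0$, the run at $\varepsilon/2$ returned a landscape, so $\Delta\ge\varepsilon/2$. Then $2c\varepsilon\le4c\Delta\le\sigma\Delta$, and Theorem 4.1(b) gives the claim.

Suppose instead that $\varepsilon=\varepsilon_0$. For modules with integer grades and $0\le\delta<1$, the transition identifies $\operatorname{Hom}(X,Y)$ with $\operatorname{Hom}(X,Y(\delta))$. So $H$, $G$, $E$, their composition and $\tau$ are the same as at $\varepsilon=0$. The subspace $U$ is therefore also a maximizer at $\varepsilon=0$, with $\tau\in UH$. Theorem 4.1(b) then holds with no thickening.

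(2) Let $\delta>\lambda^N(\mathcal I,k)$, so that $\mathsf{rk}^N(I_\delta)\le k-1$. By (1),
$$\mathsf{rk}^M(I_{\delta+\sigma\Delta})\le\mu(k-1).$$
For $\mu=1+1/k$, the right side is less than $k$, and $\sigma\le12k\log n$. For $\mu=2$, it is less than $2k-1$, and $\sigma=12\log n$. Let $\delta$ decrease to $\lambda^N(\mathcal I,k)$, and exchange $M$ and $N$ for the absolute value. ∎

With $T=2$, the number $\Delta$ is a stable, polynomial-time function of two modules. It controls the generalized rank with slack $\mu$ and stretch $12\log n/\log\mu$.

**Remark 4.3.** Part (2) also holds with any pairing in place of $\mathcal I$. To see this, apply Theorem 4.1(b) to the functor that sends $X$ to the image of $\operatorname{Hom}(A,X(-\delta))\to\operatorname{Hom}(X(\delta),B)^*$. Its dimension is $\mathsf{rk}^X_P(\delta)$, and its rank on $X(-\varepsilon)\to X(\varepsilon)$ is $\mathsf{rk}^X_P(\delta+\varepsilon)$.

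### 4.2 The first $K$ landscapes without loss

The experiments of Xin et al. (2023) use only $k\le5$. For bounded $k$, a different relaxation loses nothing.

**Theorem 4.4.** *For each $K$ there is an extended pseudometric $D_K\le d_I$, computable in time $n^{O(K)}$ times a polynomial in the input length, such that*
$$|\lambda^M(\mathcal I,k)-\lambda^N(\mathcal I,k)|\le D_K(M,N)$$
*for every shape $\mathcal I$ and every $k\le K$.*

*Proof.* Compose tensors of morphisms factor by factor. Write $M\preceq_\varepsilon N$ if, for each $k\le K$, the transition $\tau:M(-\varepsilon)\to M(\varepsilon)$ satisfies
$$\tau^{\otimes k}=\sum_ig_ih_i,\qquad g_i\in\operatorname{Hom}(N,M(\varepsilon))^{\otimes k},\quad h_i\in\operatorname{Hom}(M(-\varepsilon),N)^{\otimes k},$$
with each $h_i$ invariant under permutations of the factors. Let $D_K(M,N)$ be the infimum of the $\varepsilon$ for which $M\preceq_\varepsilon N$ and $N\preceq_\varepsilon M$.

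The condition is membership in a linear span, in dimension $n^{O(K)}$. It can change only when $\varepsilon$ or $2\varepsilon$ equals a difference of grade coordinates. This gives the running time. An $\varepsilon$-interleaving gives such a sum with one term, so $D_K\le d_I$.

Suppose $M\preceq_\varepsilon N\preceq_{\varepsilon'}L$. The tensor power of the transition of $M$ at scale $\varepsilon+\varepsilon'$ equals $\sum_ig_i(\varepsilon')\,\tau^{\otimes k}\,h_i(-\varepsilon')$, where the middle transition is $N(-\varepsilon')\to N(\varepsilon')$. Substitute its decomposition through $L$. Composites of invariant tensors are invariant, so $M\preceq_{\varepsilon+\varepsilon'}L$. This proves the triangle inequality.

Finally, let $M\preceq_\varepsilon N$, and let $F$ be a linear functor with $\dim F(N)<k$. Extend $F$ factorwise to tensors, and put $\mathrm{Alt}=\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\pi$. In every characteristic, $\mathrm{Alt}(v_1\otimes\dots\otimes v_k)\ne0$ exactly when the $v_i$ are independent. Invariant tensors commute with $\mathrm{Alt}$, so
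$$\mathrm{Alt}\circ F(\tau)^{\otimes k}=F(\tau)^{\otimes k}\circ\mathrm{Alt}=\sum_iF(g_i)\circ\mathrm{Alt}\circ F(h_i)=0.$$
Hence $\operatorname{rank}F(\tau)<k$. By Proposition 3.2, $\mathsf{rk}^N(I_\delta)<k$ implies $\mathsf{rk}^M(I_{\delta+\varepsilon})<k$, which gives the bound. ∎

## 5 Lower Bounds

In this section $d=2$ and $\mathbb F=\mathbb F_2$.

The first two bounds use *subspace modules*. Given subspaces $V_j$ of a vector space $V$ and grades $a_j\in\mathbb Z^2$, put $M_u=\sum_{a_j\le u}V_j$, with inclusions as structure maps. Linear algebra on the grid spanned by the $a_j$ gives a presentation in polynomial time. For connected $I$, the limit of $M|_I$ is the intersection of the spaces $M_u$, and its inclusion into $V$ factors through the colimit. Thus
$$\mathsf{rk}^M(I)=\dim\bigcap_{u\in I}M_u.\tag{1}$$

### 5.1 Intervals cannot replace pairings

We adapt the Vandermonde construction of Khachiyan (1995) and Vardy (1997).

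**Proposition 5.1.** *It is NP-hard to distinguish pairs with $\mathsf{rk}^M=\mathsf{rk}^N$ from pairs for which some interval has $\mathsf{rk}^M(I)>0=\mathsf{rk}^N(I)$.*

*Proof.* Take an instance of exact cover by $3$-sets, with distinct triples in a ground set of size $3m$, where $m\ge3$. Identify $\mathbb F_2^{3m}$ additively with $\mathbb K=\mathbb F_{2^{3m}}$. Let $\alpha_j\in\mathbb K$ be the indicator vectors of the triples, and let $\beta$ be the all-ones vector. Then $m$ triples form an exact cover exactly when their sum is $\beta$.

Consider the $m$-dimensional $\mathbb K$-spaces
$$V=\Big\{\sum_{i\le m}f_iz^i:f_{m-1}=\beta f_m\Big\},\qquad V'=\Big\{\sum_{i<m}f_iz^i\Big\}.$$
Let $V_j\subseteq V$ and $V'_j\subseteq V'$ consist of the polynomials vanishing at $\alpha_j$. Placing them at $a_j=(j,-j)$ defines subspace modules $M$ and $N$ over $\mathbb F_2$.

A polynomial vanishes at all $\alpha_j$ with $j\in S$ exactly when $\prod_{j\in S}(z-\alpha_j)$ divides it. So $\bigcap_{j\in S}V'_j$ has $\mathbb K$-dimension $\max(m-|S|,0)$. The same holds for $\bigcap_{j\in S}V_j$, except when $|S|=m$ and $\sum_{j\in S}\alpha_j=\beta$, in which case the dimension is $1$.

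Two distinct hyperplanes span the whole space. At each point, $M$ and $N$ are therefore both zero, both the $j$-th hyperplane, or both the whole space. By (1), their ranks agree on all intervals if there is no exact cover. If $S$ is an exact cover, the upset generated by $\{a_j:j\in S\}$ is the required interval. ∎

Unless P = NP, no efficient construction whose coordinates are landscapes of shapes can therefore satisfy Theorem 4.2(1), with any finite stretch and slack.

### 5.2 The vectorization must depend on the data

**Theorem 5.2.** *There is a constant $\alpha>0$ with the following property. Let $\Lambda$ be any map from modules of size at most $n$ to $\mathbb R^m$. Suppose $\|\Lambda(M)-\Lambda(N)\|_\infty$ is stable and controls the generalized rank with stretch $\sigma$ and some finite slack. Then*
$$\sigma=\Omega\big(n^\alpha/\log(mn)\big).$$

This bound is unconditional. It applies in particular to GRIL with any fixed set of worms. The proof is in Appendix A.

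### 5.3 The logarithm is needed

We use the low-noise form of learning parity with noise (LPN) that underlies the cryptosystem of Alekhnovich (2003).

**Assumption (Subexponential low-noise LPN).** There are constants $0<\gamma<1/2$ and $\delta>0$ such that the following holds for all large $\nu$. Let $C\in\mathbb F_2^{\nu\times3\nu}$, $s\in\mathbb F_2^\nu$ and $u\in\mathbb F_2^{3\nu}$ be uniform. Let $e\in\mathbb F_2^{3\nu}$ have independent entries, each equal to $1$ with probability $p=\nu^{-1/2-\gamma}$. Then no circuit of size $2^{\nu^\delta}$ distinguishes $(C,sC+e)$ from $(C,u)$ with advantage $\nu^{-2}$.

**Theorem 5.3.** *Under this assumption there is $\kappa>0$ with the following property. Suppose a stable, polynomial-time computable $D$ controls the generalized rank on modules of size at most $n$, with stretch $\sigma(n)$ and slack $\mu(n)$. Then for all large $n$,*
$$\sigma(n)\ge\frac{\kappa\log n}{\log(\mu(n)\log n)}.$$

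The theorem covers every efficient stable method, whether or not it is built from ranks. The proof is in Appendix B.

## 6 Conclusion

Finding an interval on which two generalized rank invariants differ is NP-hard. Nevertheless, a stable landscape that competes with every interval can be found in polynomial time. Under the LPN assumption, the resulting stretch is optimal up to a constant for slack at least $\log n$, and up to $O(\log\log n)$ for constant slack.

We do not know whether the factor $k$ in Theorem 4.2(2) can be replaced by a power of $\log n$ in polynomial time. The discrimination guarantee concerns the modules from which $\Lambda$ is built, while stability holds for all modules. The running time is a polynomial of high degree, and we have not implemented the algorithm.

## A Dependence on the data: proof of Theorem 5.2

**Modules from flags.** Let $V=\mathbb F_2^r$ with $r\ge4$. Let $H_1,H_2,\dots$ be the hyperplanes $\{z_i=0\}$ and $\{z_i=z_{i'}\}$ with $i\neq i'$. Every line of $V$ is the intersection of the $H_j$ that contain it.

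For a complete flag $\mathcal V=(V_1\subset\dots\subset V_r)$, let $M^{\mathcal V}$ be the subspace module with $V_i$ at $(i,i)$ and $H_j$ at $a_j=(2rj,-2rj)$. Its size is $r^{O(1)}$, so we may take $r=\Omega(n^\alpha)$.

Put $V_i=V$ for $i>r$. Let $\operatorname{dist}(\mathcal V,\mathcal V')$ be the least $s$ such that $V_i\subseteq V'_{i+s}$ and $V'_i\subseteq V_{i+s}$ for all $i$. This is a metric, and the inclusions show that $d_I(M^{\mathcal V},M^{\mathcal V'})\le\operatorname{dist}(\mathcal V,\mathcal V')$.

Suppose $V_1\not\subseteq V'_{r-2}$. Let $I$ be the upset generated by $(r-2,r-2)$ and by the points $a_j+(r-3,r-3)$ with $H_j\supseteq V_1$. By (1),
$$\mathsf{rk}^{M^{\mathcal V'}}(I)=\dim(V_1\cap V'_{r-2})=0,\qquad\mathsf{rk}^{M^{\mathcal V}}(I^{+(r-3)})=1.$$
The hypothesis on $\Lambda$ then forces
$$\sigma\,\|\Lambda(M^{\mathcal V})-\Lambda(M^{\mathcal V'})\|_\infty>r-3.\tag{2}$$

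**Correlations in a random flag.** Let $\mathcal V$ be uniformly random. Write $\rho(X;Y)$ for the largest correlation between a real function of $X$ and a real function of $Y$, and put $[x]=2^x-1$.

The Grassmann graph of $i$-dimensional subspaces of $\mathbb F_2^r$ has eigenvalues
$$2^{j+1}[i-j][r-i-j]-[j],\qquad0\le j\le\min(i,r-i)$$
(Brouwer et al., 1989, §9.3). The walk $V_i\to V_{i+1}\to V_i$ is proportional to the adjacency matrix of this graph plus $[r-i]$ times the identity. Its second eigenvalue is therefore
$$\rho(V_i;V_{i+1})^2=\frac{2[r-i-1][i]}{[r-i][i+1]}<\frac12.$$
The flag is a Markov chain, so $\rho(V_i;V_{i'})\le2^{-|i-i'|/2}$. This bound survives conditioning on other members of the flag, since $V_i$ and $V_{i'}$ then are either independent or members of a uniform flag in a subquotient.

The law of total covariance and the Cauchy–Schwarz inequality give
$$\rho(X;(Y,Z))\le\rho(X;Y)+\max_y\rho(X;Z\mid Y=y).$$
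We iterate this in both arguments, as in the analysis of complement and swap walks (Dikstein & Dinur, 2019; Alev et al., 2019). For $s=\lceil\log(16mr^4)\rceil$, the tuples $O=(V_s,V_{3s},\dots)$ and $O'=(V_{2s},V_{4s},\dots)$ then satisfy
$$\rho(O;O')^2\le r^42^{-s}\le\frac1{16m}.$$

**Concentration.** Let $\mathcal A,\mathcal A'$ be sets of flags with $\Pr(\mathcal A)\Pr(\mathcal A')>1/(16m)$. Consider the events that $O$ extends to a flag in $\mathcal A$, and that $O'$ extends to a flag in $\mathcal A'$. Their covariance is smaller in absolute value than the product of their probabilities, so some flag satisfies both. That flag is within $2s$ of each set. Hence $\mathcal A$ and $\mathcal A'$ contain flags at distance at most $4s$.

Each coordinate of $\mathcal V\mapsto\Lambda(M^{\mathcal V})$ is $1$-Lipschitz for $\operatorname{dist}$. Taking $\mathcal A$ to be either side of a median shows that the coordinate differs from that median by more than $4s$ with probability at most $1/(4m)$. For two independent flags, it follows that
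$$\|\Lambda(M^{\mathcal V})-\Lambda(M^{\mathcal V'})\|_\infty\le8s$$
with probability at least $1/2$. The event $V_1\subseteq V'_{r-2}$ has probability less than $1/4$. So some pair satisfies both this bound and (2), which gives $\sigma>(r-3)/(8s)$. ∎

## B Necessity of the logarithm: proof of Theorem 5.3

### B.1 From quadratic equations to modules

**Proposition B.1.** *Let $\mathfrak q\subseteq S=\mathbb F_2[t,x_1,\dots,x_v]$ be generated by a given list of homogeneous quadrics, and let $R,r,g$ be positive integers. In time polynomial in $R$, $r$, $(v+2)^g$ and the length of the list, one can construct modules $M,N$ of bounded support with the following properties.*

*(i) Suppose $YZ\equiv t^2\,\mathrm{Id}_R\pmod{\mathfrak q}$ for matrices $Y,Z$ of linear forms, of sizes $R\times r$ and $r\times R$. Then $d_I(M,N)\le2$.*

*(ii) Suppose the quadrics have a common zero $(1,\xi)\in\mathbb F_2^{v+1}$. Then some interval $I$ satisfies $\mathsf{rk}^M(I^{+g})\ge R$ and $\mathsf{rk}^N(I)\le11gr$.*

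*Proof.* Put $L=11g$ and $A=S/(\mathfrak q+S_{\ge L})$. List the forms $x_i$ and $x_i+t$ as $\ell_1,\dots,\ell_{2v}$. Put $a_j=(20gj,-20gj)$ and $w_0=20g(2v+1)$. Call $|u|=u_1+u_2$ the *height* of $u\in\mathbb Z^2$.

Let $X$ be a graded $A$-module, finitely generated in degree $0$. For $u\ge(0,-w_0)$ in $\mathbb Z^2$, define
$$\Theta(X)_u=\text{the degree-}|u|\text{ part of }\;X\Big/\sum_{j:\,a_j\le u}t^{6g}\ell_jX.$$
Put $\Theta(X)_u=0$ at all other points of $\mathbb Z^2$. The structure maps are multiplications by powers of $t$, and we extend to $\mathbb R^2$ by rounding down.

An $A$-linear map $X\to X'$ of degree $2i\geq 0$ induces a morphism $\Theta(X)\to\Theta(X')(i)$. This respects composition, and $t^{2i}$ induces the transition.

Let $P=A^R$, $Q=A^r$ and $Q_j=Q/t^jQ$, so that $Q_0=0$ and $Q_L=Q$. Define
$$N'=\bigoplus_{j=1}^LQ_j,\qquad M'=P\oplus N',\qquad M=\Theta(M'),\qquad N=\Theta(N').$$
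Their supports contain $O(vg^2)$ lattice points, and $\dim A\le(v+2)^L$. A basis at each lattice point, with two relations per basis vector, gives presentations within the stated time.

(i) Let $e=ZY$ and $e'=t^2-e$, acting on each $Q_j$. From $YZ=t^2$ we get
$$e^2=t^2e,\qquad e'^2=t^2e',\qquad ee'=e'e=0,\qquad Ye'=0,\qquad e'Z=0.$$
Let $\pi:Q_j\to Q_{j-1}$ be the projection and $\iota:Q_{j-1}\to Q_j$ multiplication by $t$. Then $\pi\iota=t$ and $\iota\pi=t$. Define $\phi:M'\to N'$ of degree $2$ and $\psi:N'\to M'$ of degree $3$ by their components:
$$\phi:\quad P\xrightarrow{tZ}Q_L,\qquad Q_j\xrightarrow{e'}Q_j,\qquad Q_j\xrightarrow{e\pi}Q_{j-1};$$
$$\psi:\quad Q_L\xrightarrow{t^2Y}P,\qquad Q_j\xrightarrow{te'}Q_j,\qquad Q_{j-1}\xrightarrow{e\iota}Q_j.$$
The off-diagonal components of both composites vanish by the identities above. On $P$, we have $\psi\phi=t^3YZ=t^5$. On each $Q_j$, both composites equal $t^3e'+t^3e=t^5$.

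So $t^2\phi$ and $t\psi$ have degree $4$, and both of their composites are $t^8$. They induce a $2$-interleaving.

(ii) Let $\mathcal J=\{j:\ell_j(1,\xi)=0\}$. Let $I_0$ consist of the lattice points of height at least $2g$ that lie below at least one of the following:

- a lattice point $w$ with $|w|=2g+1$ and $10g\le w_1\le w_0-10g$;
- a point $b_j=a_j+(4g,4g)$ with $j\in\mathcal J$.

Thus $I_0$ is an antidiagonal strip with one bump for each $j\in\mathcal J$. It is connected, and it is the intersection of an upset with a downset. So $I=\{u\in\mathbb R^2:\lfloor u\rfloor\in I_0\}$ is an interval.

*The rank of $N$.* At each point of height $2g$ in $I_0$, the space of $N$ is $N'_{2g}$. Two adjacent such points map to their common upper neighbor by the same map $t$. So all these points have the same map $\chi:N'_{2g}\to\varinjlim N|_I$.

For $j\in\mathcal J$, the structure map from height $2g$ to $b_j$ is $t^{6g}$, and it kills $\ell_jN'_{2g-1}$. Hence $\chi$ factors through the degree-$2g$ part of $N'/\sum_{j\in\mathcal J}\ell_jN'$. This quotient is an $\mathbb F_2[t]$-module generated by $Lr$ elements of degree $0$. The limit-to-colimit map factors through $\chi$, so $\mathsf{rk}^N(I)\le Lr$.

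*The rank of $M$.* A point of $I^{+g}$ rounds down to a lattice point $u$ within distance $g$ of $I_0$. Such a point satisfies $u\ge(0,-w_0)$ and $0\le|u|\le10g<L$. We claim that only relations with index in $\mathcal J$ are imposed at $u$.

- Near the strip, $|u|\le4g+1\le6g$, and no relation has such a low degree.
- Near the $j$-th bump, $-3g\le u_1-20gj\le5g$. On the other hand, $a_{j'}\le u$ forces $0\le u_1-20gj'\le10g$. So $j'=j$.

Evaluation at $(1,\xi)$ therefore gives compatible maps $\Theta(P)_u\to\mathbb F_2^R$ on $I^{+g}$. The $R$ generators of $P$, multiplied by $t^{|u|}$, give elements of the limit that evaluate to the standard basis. Since $\Theta(P)$ is a summand of $M$, we get $\mathsf{rk}^M(I^{+g})\ge R$. ∎

### B.2 From noisy parities to quadratic equations

Put $w=\lceil\log\nu\rceil$, $R=\lfloor1/(3p)\rfloor$ and $r=w\lceil6\nu p\rceil$. For large $\nu$, we have $3R\le\nu$ and $R/r\ge\nu^\gamma$.

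Let $B\in\mathbb F_2^{2\nu\times3\nu}$ have columns $B_i$, and let $y\in\mathbb F_2^{2\nu}$. Introduce $R\times R$ matrices of variables $X_1,\dots,X_{2\nu}$, and write $X(z)=\sum_lz_lX_l$. For $i\le3\nu$, introduce matrices of variables $Y_i$ and $Z_i$ of sizes $R\times w$ and $w\times R$. Let $\mathfrak q(B,y)$ be generated by the entries of
$$tX(B_i)-Y_iZ_i\quad(1\le i\le3\nu)\qquad\text{and}\qquad tX(y)-t^2\,\mathrm{Id}_R.$$
There are at most $\nu^4$ variables. Following Alekhnovich (2003), we consider two distributions of $(B,y)$.

**First distribution.** Let $B$ be uniform and $y=Be$, where $e$ is a noise vector of rate $p$. With probability $1-o(1)$, the vector $e$ has at most $6\nu p$ ones. Modulo $\mathfrak q(B,y)$,
$$t^2\,\mathrm{Id}_R\equiv tX(y)=\sum_{i:\,e_i=1}tX(B_i)\equiv\sum_{i:\,e_i=1}Y_iZ_i.$$
Concatenating these blocks and padding with zeros gives the hypothesis of (i).

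**Second distribution.** Let $y$ be uniform, and let
$$B=\begin{pmatrix}C\\ \Sigma C+W\end{pmatrix},$$
where $C\in\mathbb F_2^{\nu\times3\nu}$ and $\Sigma\in\mathbb F_2^{\nu\times\nu}$ are uniform and $W$ is a noise matrix of rate $p$. Let $T$ consist of the first $3R$ rows of $(\Sigma\mid\mathrm{Id})$. Then $TB$ consists of the first $3R$ rows of $W$.

Each column of $TB$ has binomial weight with mean at most $1$. So all columns have weight at most $w$, except with probability $3\nu/w!=o(1)$. Since $T$ has full row rank, $Ty$ is uniform, and it has at least $R$ ones with probability $1-o(1)$.

Keep $R$ rows of $T$ at which $Ty$ equals $1$, and call the resulting matrix $T'$. The assignment $X(z)=\operatorname{diag}(T'z)$ gives $X(y)=\mathrm{Id}_R$ and $\operatorname{rank}X(B_i)\le w$. Factoring each $X(B_i)$ as $Y_iZ_i$ gives a common zero with $t=1$. This is the hypothesis of (ii).

**Indistinguishability.** Under the assumption, a circuit of size $2^{\nu^\delta}/2$ distinguishes either distribution from the uniform one with advantage $o(1)$.

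For the second distribution, replace the $\nu$ rows of $\Sigma C+W$ by uniform rows one at a time. Each replacement changes the acceptance probability by at most $\nu^{-2}$.

For the first, take a challenge $(C,z)$ with $C$ of full rank. Choose $B$ uniformly among the matrices whose kernel is the row space of $C$, and put $y=Bz^{\mathsf T}$. Then $B$ is a uniform matrix of full rank, and $y$ is either $B$ times the noise vector or uniform. Conditioning on full rank changes probabilities by $2^{-\Omega(\nu)}$.

In both reductions, the auxiliary randomness can be fixed and built into the circuit.

### B.3 Choice of parameters

Let $b=\lceil2/\min(\gamma,\delta)\rceil$. Choose an absolute constant $\kappa_0\ge1$ such that Proposition B.1, applied to $\mathfrak q(B,y)$, runs in time at most $\nu^{\kappa_0g}$. Put $\kappa=1/(6\kappa_0b)$.

Suppose the bound of Theorem 5.3 fails for infinitely many $n$. For a large such $n$, write $\sigma=\sigma(n)$ and $\mu=\mu(n)$, and set
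$$g=\lceil2\sigma\rceil\le3\sigma,\qquad\nu=\lceil(\mu\log n)^b\rceil.$$
Then
$$\kappa_0g\log\nu\le6\kappa_0b\,\sigma\log(\mu\log n)\le\log n.$$
So $M$ and $N$ have size at most $n$ and are built in time at most $n$. Since $g\le\log n$, we also have
$$R/r\ge\nu^\gamma\ge(\mu\log n)^2>11g\mu.$$

In case (i), stability gives $D(M,N)\le2$. In case (ii), we must have $D(M,N)>2$. Otherwise $\sigma D(M,N)\le g$, and we would get
$$R\le\mathsf{rk}^M(I^{+g})\le\mu\cdot\mathsf{rk}^N(I)\le11g\mu r<R.$$

Testing whether $D(M,N)\le2$ therefore distinguishes the two distributions with advantage $1-o(1)$. The test is a circuit of size $n^{O(1)}$, which is less than $2^{\nu^\delta}/2$ because $\nu^\delta\ge\log^2n$. This contradicts the assumption. ∎
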